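\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fl}[1]{\|#1\|_\flat}

\title{Positive Higher Order Unscented Transforms\\ Below Tchakaloff's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $\R^d$ can be replaced by $O(d^k)$ positively weighted $\sigma$-points without changing its moments up to order $k$, and for even $k\ge4$ some distributions need this many. Counting parameters suggests $d^{k-1}$. For each fixed even $k\ge4$, we show that relaxing a single moment equation closes the gap. Every distribution with a density and finite $k$th moments has a positive rule with $O(d^{k-1}/\varepsilon^2)$ nodes that matches all lower moments, and matches the $k$th moment tensor up to an isotropic term of size $O(\varepsilon)$ relative to the largest directional moment. For $k=4$ and bounded directional kurtosis, this term can be removed when independent Gaussian noise supplies a fixed fraction of the variance in every direction. Both results rest on a theorem that uses only moments. For $k=4$ it states that if all matrix unfoldings of the standardized skewness and excess kurtosis have norm below an absolute constant, then the four moments are matched exactly by $O(d^3)$ positively weighted points, computable in randomized polynomial time in real arithmetic. The exponent $k-1$ is optimal in each result.
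\end{abstract}

\section{Introduction}

Nonlinear filters repeatedly estimate $\E[f(X)]$ for a random vector $X\in\R^d$ and a function $f$ that is costly to evaluate. An unscented transform \cite{JU} does so with a quadrature rule
\[ \E[f(X)]\approx\sum_{i=1}^N w_if(x_i), \]
whose nodes, or $\sigma$-points, solve the moment equations
\begin{equation}\label{moments}
\sum_{i=1}^N w_ix_i^{\otimes j}=\E[X^{\otimes j}],\qquad 0\le j\le k.
\end{equation}
One wants $N$ small, since each node costs an evaluation of $f$. One also wants $w_i>0$, since the rule then has condition number one and returns positive semidefinite covariances. For $k=2$ a matrix square root achieves both.

Easley and Berry \cite{EB} introduced the Higher Order Unscented Transform (HOUT) for $k=4$, using approximate rank-1 decompositions of the skewness and kurtosis. Their analysis gives $O(d^4\log(1/\tau))$ nodes at relative tolerance $\tau$, provided that best rank-1 approximations can be found. Some weights are negative, and their absolute sum diverges as $\tau\to0$. This leaves the question of how few nodes a stable higher order transform can have, and whether they can be computed from the moments.

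There are $\binom{d+k}{k}$ equations in \eqref{moments} and $d+1$ unknowns per node, so for fixed $k$ the natural target is $N=O(d^{k-1})$. Signed decompositions of this length always exist, because the maximal rank of a tensor is at most twice the generic rank \cite{BT}; see \cite{BM} for a recent improvement for three-way tensors. Positivity changes the answer. Tchakaloff's theorem \cite{BaT} gives $\binom{d+k}{k}$ nodes, and di Dio and Kummer \cite{DK} showed that this is asymptotically sharp for even $k\ge4$. Recent constructive versions of that theorem \cite{BNT,NSU} also have size proportional to the number of equations, and \cite{MS} discusses positive rules in the setting of unscented transforms. Shorter positive rules are known for highly structured measures such as the cube and the Gaussian \cite{Ku,Di}. Those constructions use symmetry or independence, which the moments in a filter do not have.

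We prove three results with positive weights and $O(d^{k-1})$ nodes, for fixed even $k\ge4$.
\begin{itemize}
\item Theorem \ref{main} solves \eqref{moments} exactly in a neighborhood of the Gaussian whose radius, measured by norms of unfoldings, does not depend on $d$. For $k\ge6$ the moments up to order $k/2$ must be Gaussian. The input is the list of moments, and the running time is polynomial in real arithmetic.
\item Theorem \ref{allbutone} applies to every distribution with a density and finite $k$th moments. It solves all of \eqref{moments} except one scalar equation, in which the relative error is $O(\varepsilon)$, with $O(d^{k-1}/\varepsilon^2)$ nodes. For $k=4$ a nonsingular covariance can replace the density.
\item Theorem \ref{noise} solves \eqref{moments} exactly for $k=4$ whenever $X$ has bounded directional kurtosis and contains a fixed proportion of independent Gaussian noise, as in a forecast with additive process noise.
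\end{itemize}
The constants are large, and the nodes need not lie in the support of $X$.

The difficulty is exactness. Sampling $O(d^{k-1})$ points reduces the moment error by a constant factor, but each repetition costs as many points again. We arrange that the error left by one round involves only a few blocks of coordinates at a time. The next round then consists of problems of lower dimension, and the total cost is a geometric series. This yields a short mixture of product measures, which a second argument converts to points, one coordinate at a time.

Section \ref{sec:back} collects background on moments, unfoldings and sign designs. Section \ref{sec:dec} gives the exact decomposition, and Section \ref{sec:hout} derives the transforms and shows that the exponent is optimal. We conclude in Section \ref{sec:end}. The longer proofs are in the appendices.

\section{Background}\label{sec:back}

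Throughout, $k\ge4$ is even, $Z$ is a standard Gaussian vector, and $C$ denotes constants depending only on $k$. Further dependence is shown by subscripts. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Positive Rules and Moment Series}

A \emph{positive rule} is a finitely supported positive measure. It is a rule \emph{of degree $k$ for $\mu$} if its moments up to order $k$ are those of $\mu$. Every positive measure on $\R^n$ with finite moments up to order $k$ has such a rule with at most $\binom{n+k}{k}$ nodes \cite{BaT}.

We identify a symmetric $j$-tensor $T$ with the form $T(u)=\ip{T}{u^{\otimes j}}$. The Frobenius norm of forms is submultiplicative, and in bounded degree it is comparable to the Euclidean norm of the coefficients. All power series are formal, and $\equiv$ means equality up to degree $k$. For a measure, or a linear functional on polynomials, put
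\[ M_\mu(u)=\sum_{j\le k}\frac{\mu(\ip xu^j)}{j!},\qquad H_\mu(u)=e^{-|u|^2/2}M_\mu(u). \]
Both series are linear in $\mu$, and $H_Z\equiv1$. The cumulants of a probability measure are defined by $\log M_\mu\equiv\sum_j\kappa_j(u)/j!$.

We use the following standard facts \cite{Le,Ja}. A Hilbert space valued polynomial of bounded degree in independent Gaussians or signs satisfies $\|F\|_{L^p}\le C_p\|F\|_{L^2}$ (hypercontractivity). A real function of a standard Gaussian vector satisfies $\|F-\E F\|_{L^p}\le C\sqrt p\,\||\nabla F|\|_{L^p}$, and has subgaussian deviations of order $\lambda$ if it is $\lambda$-Lipschitz. On $SO(n)$ with the Frobenius metric the deviations are of order $\lambda/\sqrt n$.

\subsection{Tensor Unfoldings and Cumulants}

\begin{definition}[Unfolding norm]
An \emph{unfolding} of a tensor $T$ is the matrix obtained by dividing its modes into two nonempty sets, which index the rows and the columns. We write $\fl T$ for the largest operator norm of an unfolding.
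\end{definition}

On $\R^n$ we have $\fl T\le\|T\|_F\le\sqrt n\,\fl T$. Symmetrizing, or restricting each index to a subset, does not increase $\fl T$. For orthonormal $v_i$ we have $\fl{\sum a_iv_i^{\otimes j}}=\max|a_i|$.

Let $\xi_1,\dots,\xi_k$ be independent vectors, each consisting of independent standard Gaussians or independent uniform signs. A \emph{chaos with kernel $A$} is the random tensor obtained by contracting some modes of $A$ with distinct vectors $\xi_t$. At least one mode must be contracted and at least one left free.

\begin{lemma}\label{network}
Let $F_1,\dots,F_r$, $2\le r\le k$, be chaoses with kernels $A_i$ of order at most $k$. Their joint cumulant tensor has unfolding norm at most $C\prod_i\fl{A_i}$.
\end{lemma}

\begin{proof}
By the formula of Leonov and Shiryaev \cite{LS}, the cumulant is a bounded linear combination of the following contractions. The contracted modes are partitioned into groups of size at least two, the modes in a group belonging to the same $\xi_t$, and each group is summed over a common index. Calling $i,i'$ adjacent if $A_i,A_{i'}$ share a group, only connected graphs occur. A group contains at most one mode of each $A_i$.

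As in \cite{MiS}, we write a contraction as a product of operators. Fix an unfolding, call its two sets of modes inputs and outputs, and let $I$ and $O$ be the sets of $i$ having an input and an output, respectively. List $I\setminus O$ by decreasing distance from $O$, then $I\cap O$, then $O\setminus I$ by increasing distance from $I$. Every $i\notin O$ has a later neighbor, and every $i\notin I$ has an earlier one.

Apply the $A_i$ in this order. The index of a group is created by its first member, consumed by its last, and read without change by the others. Inputs are consumed and outputs are created. Each $A_i$ thus acts as an operator that is block diagonal in the indices it reads. Each block is a submatrix of an unfolding of $A_i$. This is clear if $A_i$ both creates and consumes. If it creates nothing, then it has an input and a later neighbor, so it reads an index, and we unfold the read modes against the consumed ones. The case where it consumes nothing is symmetric. Hence the operator has norm at most $\fl{A_i}$.
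\end{proof}

The next lemma is a dimension-free version of the polynomial transformation method of Fleishman \cite{Fl}.

\begin{lemma}\label{cone}
There is $\delta_1=\delta_1(k)>0$ such that, for symmetric $j$-tensors $K_j$ on $\R^n$ with $\fl{K_j}\le\delta_1$, some centered random vector $Y$ has cumulants $I+K_2,K_3,\dots,K_k$. The vector $Y$ is a polynomial of degree less than $k$ in Gaussians. For all $p\ge2$, vectors $v$ and matrices $B$,
\begin{equation}\label{nice}
\|\ip Yv\|_{L^p}\le C_p|v|,\quad \||Y|\|_{L^p}\le C_p\sqrt n,\quad
\|Y^\top BY-\E Y^\top BY\|_{L^p}\le C_p\|B\|_F.
\end{equation}
\end{lemma}

\begin{proof}
For independent standard Gaussian vectors $g_t$ and symmetric $j$-tensors $A_j$, set
\[ Y=k^{-1/2}(g_1+\dots+g_k)+\sum_{j=2}^kA_j(g_1,\dots,g_{j-1},\cdot). \]
Expand its cumulants in $A=(A_j)$. The constant terms are the standard Gaussian cumulants. The linear term of $\kappa_j$ is $j!\,k^{-(j-1)/2}A_j$, since in a connected pairing every linear factor must be paired with a mode of the kernel. By Lemma \ref{network}, the remaining terms are multilinear maps of degree at least two with norm at most $C$ for $\fl\cdot$. The contraction mapping theorem gives a solution with $\fl{A_j}\le C\delta_1$. For $p=2$, \eqref{nice} follows from the bounds on $\kappa_2$ and $\kappa_4$. Hypercontractivity gives all $p$.
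\end{proof}

\subsection{Sign Designs}

BCH codes were used for cubature by Kuperberg \cite{Ku}. We also need to control their error beyond the degree of exactness. Write $F_\Omega$ for the average of $F$ over $\Omega\subset\{\pm1\}^\ell$, and $\overline F$ for its average over the whole cube.

\begin{lemma}\label{design}
For $r\le k$ and large $\ell$ there is a random list $\Omega$ of at most $C\ell^r$ points, each uniform on $\{\pm1\}^\ell$, such that $F_\Omega=\overline F$ whenever $\deg F\le2r$. For Hilbert space valued $F$ of degree at most $k^2$,
\[ \E\|F_\Omega-\overline F\|^2\le C\ell^{-r}\,\overline{\|F\|^2}. \]
\end{lemma}

\begin{proof}
The cube has a $2r$-wise independent subgroup of size at most $C\ell^r$ \cite{ABI}. Permute its coordinates at random and multiply it by a uniform sign vector. The mean square error is $\sum_{S\ne\emptyset}\|\hat F(S)\|^2q_S$, where $q_S$ is the probability that the character $S$ is trivial on the permuted subgroup. Two distinct trivial characters differ in more than $2r$ places. One of size $s$ is therefore determined by any $s-r$ of its elements, and $q_S\le\binom\ell{s-r}/\binom\ell s\le C\ell^{-r}$.
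\end{proof}

\section{Exact Positive Decomposition}\label{sec:dec}

In this section we find a short positive rule with $H\equiv1+T$, for any small form $T$ of degree $k$. We first allow more general terms than points. Fix $b_0\ge1/2$ bounding the Taylor coefficients of $(k-2)\log\cosh$ up to degree $k$.

\begin{definition}[Elementary series]
A series is \emph{$b$-elementary} if it has the form
\[ \exp\Big(\ip cu+\sum_j\sum_{a=2}^kb_{ja}u_j^a\Big),\qquad |b_{ja}|\le b, \]
and \emph{elementary} if $b=b_0$. A \emph{mixture} is a finite convex combination.
\end{definition}

The series $H$ of a point mass is elementary. An elementary series in some of the variables is also elementary in all of them, which permits an induction on the dimension. Put $m=2(2k)^{k-1}$ and $\delta_2=\delta_1/(4k!)$. The induction step is the following lemma, proved in Appendix \ref{app:step}.

\begin{lemma}\label{step}
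Let $\eta>0$, let $n\ge n_0(k,\eta)$, and divide the coordinates of $\R^n$ into $m$ blocks. For every form $T$ of degree $k$ with $\fl T\le\delta_2$ we have
\[ 1+T\equiv\tfrac34G+\tfrac14(1+T'), \]
where $G$ is a mixture of at most $C_\eta n^{k-1}$ elementary series, $T'$ is a form of degree $k$ with $\fl{T'}\le\eta$, and every monomial of $T'$ meets at most $k-2$ blocks.
\end{lemma}

\begin{theorem}\label{mixture}
If $T$ is a form of degree $k$ on $\R^n$ with $\fl T\le\delta_2$, then $1+T$ agrees up to degree $k$ with a mixture of at most $Cn^{k-1}$ elementary series.
\end{theorem}

\begin{proof}
Set $q=\binom m{k-2}$ and $\eta=\delta_2/(qm^k)$, and assume $n_0\ge m$. For $n<n_0$, use Lemma \ref{cone} and Tchakaloff's theorem.

For $n\ge n_0$, apply Lemma \ref{step} with blocks of size at most $2n/m$. For $\alpha\in\{1,\dots,m\}^k$, let $T'_\alpha$ be the part of $T'$ whose $t$th index lies in block $\alpha_t$ for each $t$. Assign each nonzero $T'_\alpha$ to a set $S$ of $k-2$ blocks containing those it uses. This gives $1+T'=q^{-1}\sum_S(1+T_S)$, where $T_S$ involves at most $2kn/m$ variables and $\fl{T_S}\le qm^k\eta=\delta_2$. If the theorem holds in lower dimensions with constant $C_*$, the total number of terms is at most
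\[ C_\eta n^{k-1}+m^{k-2}C_*(2kn/m)^{k-1}=(C_\eta+C_*/2)\,n^{k-1}. \]
The induction closes when $C_*\ge2C_\eta$.
\end{proof}

Replacing each term by its own quadrature rule would multiply the number of nodes by a power of the dimension. The next theorem, proved in Appendix \ref{app:collapse}, replaces all the terms at once at an additive cost.

\begin{theorem}\label{collapse}
There is $\beta=\beta(k)>0$ such that, for every mixture $G$ of $N_0$ $\beta$-elementary series on $\R^d$, some positive rule $\nu$ with at most $C(N_0+d^{k-1})$ nodes has $H_\nu\equiv G$.
\end{theorem}

\begin{corollary}\label{top}
There is $\delta_3=\delta_3(k)>0$ such that, for every symmetric $k$-tensor $T$ on $\R^d$ with $\fl T\le\delta_3$, some positive rule with at most $Cd^{k-1}$ nodes has standard Gaussian moments below order $k$ and $k$th moment $\E Z^{\otimes k}+T$.
\end{corollary}

\begin{proof}
The requirement is $H_\nu\equiv1+T/k!$. Choose $\vartheta\in(0,1]$ with $b_0\vartheta^2\le\beta$, and put $\delta_3=\vartheta^k\delta_2$. Apply Theorem \ref{mixture} to $\vartheta^{-k}T/k!$, replace $u$ by $\vartheta u$, and apply Theorem \ref{collapse}.
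\end{proof}

\section{Positive Higher Order Unscented Transforms}\label{sec:hout}

By Corollary \ref{top}, a Gaussian component can absorb any small error in the top moment. We now show that every measure can be thinned until only such an error remains. Define
\[ \rho(\mu)=d^{1-k/2}\Big\|\int|x|^{k-2}xx^\top d\mu\Big\|. \]
This depends only on the $k$th moment tensor. H\"older's inequality gives $\rho(X)\le\max_{|v|=1}\E\ip Xv^k$. For a standardized $X$ and $k=4$, it is therefore at most the largest directional kurtosis.

\begin{lemma}\label{thin}
Let $\mu$ be a positive measure on $\R^d$ with finite moments up to order $k$, and let $N\ge Cd^{k-1}$. Some positive rule with at most $N+1$ nodes has the same moments as $\mu$ below order $k$, and its $k$th moment error has unfolding norm at most $C\rho(\mu)\sqrt{d^{k-1}/N}$.
\end{lemma}

\begin{proof}
We use partial colorings obtained by Gaussian projection, following \cite{Ro,RR}. We may assume $\mu=\sum w_i\delta_{x_i}$, and we leave any atom at the origin unchanged. Put $a_i=w_i|x_i|^k$, $v_i=x_i/|x_i|$ and $\rho=\rho(\mu)$. Then $\sum a_iv_iv_i^\top\preceq\rho d^{k/2-1}I$ and $\sum a_i\le\rho d^{k/2}$.

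Suppose that there are $N'>N$ nonzero nodes, and set $\eta^2=\rho^2d^{k-1}/N'$. Number the atoms so that the first $h=\lfloor N'/2\rfloor$ satisfy $a_i\le2\rho d^{k/2}/N'$. The map $\mathcal Ay=\sum_{i\le h}y_ia_iv_i^{\otimes k}$ has $\|\mathcal A\|_F^2\le2\eta^2d$. Let $E\subset\R^h$ consist of the $y$ that are orthogonal to the top $\lfloor h/8\rfloor$ right singular vectors of $\mathcal A$, and for which $w_i\mapsto w_i(1+y_i)$ preserves $\sum a_iv_iv_i^\top$ and the moments below order $k$. Then $\dim E\ge3h/4$, and the norm $\lambda$ of $\mathcal A$ on $E$ satisfies
\[ \lambda^2\le C\eta^2d/N'\le C\eta^2d^{2-k}. \]

Let $g\in\R^h$ be standard Gaussian, and let $y$ be the point of $E\cap[-1,1]^h$ nearest to $4g$. This is an odd, $4$-Lipschitz function of $g$. Almost everywhere its derivative is four times the orthogonal projection onto the directions of the smallest face $\mathcal F$ containing $y$. Integration by parts gives $4\E\dim\mathcal F=\E\ip gy\le h$. At least $\dim E-\dim\mathcal F$ coordinates of $y$ equal $\pm1$. Their expected number is thus at least $h/2$, and there are at least $h/4$ of them with probability at least $1/3$.

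For $\|B\|_F=1$, the variable $\ip{\mathcal Ay}B$ is centered and $4\lambda$-Lipschitz. A net argument bounds every unfolding with at least two modes on each side by $C\lambda d^{(k-2)/2}\le C\eta$. For a unit vector $v$, the variable $\|(\mathcal Ay)(v,\cdot)\|_F$ is $4\lambda$-Lipschitz. Since $\operatorname{Cov}(y)\preceq16I$, its second moment is at most $16\sum_{i\le h}a_i^2\ip{v_i}v^2\le32\eta^2$. A net in $v$ bounds the remaining unfoldings by $C(\eta+\lambda\sqrt d)\le C\eta$. These bounds hold together with probability at least $0.9$.

Fix $y$ with all these properties. After changing its sign if necessary, the update deletes at least $h/8$ atoms and preserves $\rho$. Repeat until $N'\le N$. The errors form a geometric series.
\end{proof}

Our first transform requires only the moments.

\begin{theorem}[Exact matching from moments]\label{main}
There is $\delta=\delta(k)>0$ with the following property. Let $K_j$, $k/2<j\le k$, be symmetric $j$-tensors on $\R^d$ with $\fl{K_j}\le\delta$. Then some positive rule of mass one with at most $Cd^{k-1}$ nodes has standard Gaussian moments up to order $k/2$ and cumulants $\kappa_j=K_j$ for $k/2<j\le k$.
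\end{theorem}

\begin{proof}
Put $K=\sum_jK_j(u)/j!$, so that $e^K\equiv1+K$. Lemma \ref{cone} gives $Y$ with $H_Y\equiv1+2K$ and $\rho(Y)\le C$. By Lemma \ref{thin}, with $N$ a large multiple of $d^{k-1}$, there is a rule with $H\equiv1+2K+R/k!$, where $R$ has degree $k$ and $\fl R\le\delta_3$. Average it with the rule of Corollary \ref{top} for $-R$.
\end{proof}

An affine map gives any prescribed mean and covariance. For $k=4$ the data are then those of the HOUT, with $K_3$ the standardized skewness and $K_4$ the excess kurtosis. Their Frobenius norms may be of order $\sqrt d$. For example, the theorem applies when $X$ has $d$ independent, mildly non-Gaussian components in an unknown basis. The construction can be summarized as follows.

\medskip\noindent\textbf{Algorithm (Positive HOUT).}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item From the cumulants, form a positive rule with $H\equiv1+2K$ (Lemma \ref{cone}).
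\item Thin it and compute its error $R$ (Lemma \ref{thin}).
\item Decompose $1-R/k!$ recursively into $\beta$-elementary series (Theorem \ref{mixture}).
\item Convert this mixture to points (Theorem \ref{collapse}).
\item Return the average of the rules from steps 2 and 4.
\end{enumerate}

\begin{proposition}\label{algorithm}
For fixed $k$, the rule in Theorem \ref{main} can be computed from the $K_j$ in an expected number of operations polynomial in $d$. An operation is a real arithmetic operation, a comparison, a Gaussian sample, or a root of a univariate polynomial of bounded degree.
\end{proposition}

The proof is in Appendix \ref{app:alg}. We turn to distributions that are far from Gaussian, writing $\gamma_R=N(0,R^2I)$.

\begin{corollary}\label{contam}
Let $\mu$ be a positive measure on $\R^d$ with finite moments up to order $k$, and let $\pi,R>0$. Then $\mu+\pi\gamma_R$ has a positive rule of degree $k$ with at most $Cd^{k-1}\big(1+\rho(\mu)^2/(\pi R^k)^2\big)$ nodes.
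\end{corollary}

\begin{proof}
Thin $\mu$ until the error is at most $\delta_3\pi R^k$. Cancel it by Corollary \ref{top}, multiplying those nodes by $R$ and their weights by $\pi$.
\end{proof}

\begin{theorem}[All equations but one]\label{allbutone}
Let $X\in\R^d$ have finite $k$th moments, and suppose that no nonzero nonnegative polynomial of degree at most $k-2$ vanishes almost surely at $X$. For each $\varepsilon\in(0,1]$ there is a positive rule with at most $Cd^{k-1}/\varepsilon^2$ nodes such that
\[ \sum_iw_ix_i^{\otimes j}=\E X^{\otimes j}\quad(0\le j<k),\qquad
\sum_iw_ix_i^{\otimes k}=\E X^{\otimes k}+\varepsilon\rho(X)\,\E Z^{\otimes k}. \]
In particular, it is exact on the hyperplane of polynomials $p$ of degree at most $k$ with $\Delta^{k/2}p=0$.
\end{theorem}

The hypothesis holds if $X$ has a density. For $k=4$ it says that the covariance is nonsingular.

\begin{proof}
Let $p_k$ be the part of $p$ of degree $k$, and put $t=\varepsilon\rho(X)/2$. We want a rule for the functional $\Lambda(p)=\E p(X)+2t\,\E p_k(Z)$. As $R\to\infty$,
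\[ (\Lambda-tR^{-k}\gamma_R)(p)\longrightarrow\E p(X)+t\,\E p_k(Z). \]
The limit is strictly positive for every nonzero $p\ge0$, by the second term if $\deg p=k$ and by the hypothesis otherwise. It therefore lies in the interior of the convex cone generated by point evaluations. For large $R$ we obtain $\Lambda=\mu+tR^{-k}\gamma_R$ with $\mu$ a positive rule. The $k$th moment of $\mu$ is $\E X^{\otimes k}+t\E Z^{\otimes k}$, so $\rho(\mu)\le C\rho(X)$, and Corollary \ref{contam} applies. Finally, $\E p_k(Z)$ is a constant multiple of $\Delta^{k/2}p$.
\end{proof}

\begin{theorem}[Additive noise]\label{noise}
Let $k=4$ and $0<\sigma\le1/2$. Suppose that $X=V+W$ has mean zero, covariance $I$ and finite fourth moments, where $W\sim N(0,Q)$ is independent of $V$ and $Q\succeq\sigma^2I$. Then $X$ has a positive rule of degree four with at most $C\rho(X)^2\sigma^{-6}d^3$ nodes.
\end{theorem}

\begin{proof}
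In law, $X=aX_1+\sigma Z$, where $a=\sqrt{1-\sigma^2}$ and $X_1$ is standardized and independent of $Z$. Write $H_{X_1}\equiv1+S+K$ with $S$ cubic and $K$ quartic. Call $(s,t)$ feasible if $1+sS+tK$ is the series $H$ of a probability measure. The feasible set is convex and contains $(1,1)$. Taking $aX_1+\sigma X_2$, with $X_2$ an independent copy of $X_1$, shows that it also contains $(a^3+\sigma^3,a^4+\sigma^4)$.

These two points lie on opposite sides of the line $t=as$, and both have $s\ge a^3+\sigma^3$. Hence $(1+\tau)(a^3,a^4)$ is feasible for some $\tau\ge\sigma^3$. Since $X$ corresponds to $(a^3,a^4)$, it has the moments of $\mu+\pi\gamma_1$ for a positive measure $\mu$ and $\pi=\tau/(1+\tau)\ge\sigma^3/2$. Here $\rho(\mu)\le\rho(X)$, and $\rho(X)\ge\E|X|^4/d^2\ge1$. Apply Corollary \ref{contam}.
\end{proof}

The exponent $k-1$ cannot be lowered. Nor can we omit the relaxed equation in Theorem \ref{allbutone} or the noise in Theorem \ref{noise}.

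\begin{proposition}\label{sharp}
Let $d\ge1$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] Some $X$ with a density and $\rho(X)\le C$ has moments as in Theorem \ref{main}, contains independent noise $N(0,I/2)$, and needs at least $\big(\binom{d+k-1}k-1\big)/d$ nodes in any rule, even a signed one, that is exact on the hyperplane in Theorem \ref{allbutone}.
\item[(b)] Some $X$ with a density and $\rho(X)\le C$ needs at least $\sum_{j\le k}\binom dj$ nodes in any positive rule of degree $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $X=(Y+Z)/\sqrt2$, with $Y$ from Lemma \ref{cone} and only $K_k$ nonzero. As $K_k$ varies near zero, the $k$th moments fill an open set of symmetric tensors. The tensors $\sum_{i\le N}\pm v_i^{\otimes k}+t\E Z^{\otimes k}$ form a set of dimension at most $Nd+1$.

(b) We perturb the example of \cite{DK}. Put $D=\sum_{j\le k}\binom dj$. The moments of measures on $\{\pm1\}^d$ span a space of dimension $D$, so a generic probability measure $\mu_0$ near the uniform one has no rule on fewer than $D$ vertices. Suppose that $\mu_0*\gamma_s$ had positive rules with fewer than $D$ nodes along a sequence $s\to0$. Their integrals of $(1+|x|^2)^{k/2-2}\sum_j(x_j^2-1)^2$ would tend to zero. Along a subsequence, each node then either tends to a vertex or has $w_i(1+|x_i|^k)\to0$. The limit is a rule for $\mu_0$ on fewer than $D$ vertices, a contradiction.
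\end{proof}

\section{Conclusions and Future Directions}\label{sec:end}

For fixed even $k$, positive weights can cost a factor of $d$ over the parameter count. We have shown that this cost disappears near the Gaussian, and for every distribution with a density and finite $k$th moments once one equation is given a fixed tolerance. In degree four, with bounded directional kurtosis, a fixed amount of Gaussian noise also removes it.

Several questions remain open. We do not know the optimal powers of $\varepsilon$ and $\sigma$. We do not know whether Theorem \ref{noise} holds for $k\ge6$, or whether Theorem \ref{main} allows small nonzero cumulants of orders $3,\dots,k/2$. Finally, our constants are far too large for computation. It would be valuable to prove that a direct iteration on the moment equations finds rules of the same order.

\appendix
\section{Proof of Lemma \ref{step}}\label{app:step}

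Let $L$ be a large integer, to be chosen in terms of $\eta$, and let $n$ be large in terms of $L$. The constants $C$ do not depend on $L$. A series is \emph{block-even} if it is unchanged when the variables in any one block change sign. Its monomials of degree $k$ meet at most $k/2\le k-2$ blocks. An even series without constant term is \emph{small} if its part of degree $k$ has unfolding norm at most $CL^{-1/2}$ and its lower parts have Frobenius norm at most $Cn^{-1/2}$.

We use a number of events bounded in terms of $k$. Each has probability as close to one as we wish when $C$ and $n$ are large, so we may assume that they all occur.

\begin{lemma}\label{sample}
Let $\nu$ be an average of independent random probability measures on $\R^n$, each symmetric about the origin. Let $S^{(j)}$ be its $j$th moment tensor minus the expectation, and write $S^{(k)}=\sum_iS_i$ as the corresponding sum of independent centered terms. Suppose that $\sum_i\E\|S_i\|_F^4\le C/L^2$, and that some random vector $X$ satisfies
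\begin{equation}\label{hyp}
\E\ip{S^{(j)}}B^2\le\frac{C\,\E\ip{X^{\otimes j}}B^2}{Ln^{k-1}},\qquad
\E|X|^{2r}\ip Xv^4\le Cn^r|v|^4
\end{equation}
for all $B$, $v$, $j\le k$ and $0\le r\le2k$. Then $H_\nu-\E H_\nu$ is small with probability close to one.
\end{lemma}

\begin{proof}
Unfold $S=S^{(k)}$ with $a\le k/2$ row modes. Separating the diagonal and off-diagonal terms of $SS^\top=\sum S_iS_{i'}^\top$ gives
\[ \E\|SS^\top-\E SS^\top\|_F^2\le C\sum_i\E\|S_i\|_F^4+C\|\E S^\top S\|_F^2. \]
By \eqref{hyp}, the matrices $\E SS^\top$ and $\E S^\top S$ are at most $C/(Ln^{k-1})$ times the corresponding matrices for $X^{\otimes k}$, in the semidefinite order. Let $X'$ be an independent copy of $X$. Since $k-a\ge2$,
\begin{align*}
\|\E SS^\top\|&\le\frac{C\|\E|X|^{2k-2}XX^\top\|}{Ln^{k-1}}\le\frac CL,\\
\|\E S^\top S\|_F^2&\le\frac{C\,\E|X|^{2k-4}|X'|^{2k-4}\ip X{X'}^4}{L^2n^{2k-2}}\le\frac C{L^2}.
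\end{align*}
Hence $\E\fl S^4\le C/L^2$. Also $\E\|S^{(j)}\|_F^2\le Cn^{j-k+1}/L$, and $S^{(j)}=0$ for odd $j$. The form $|u|^{2i}$ has Frobenius norm at most $n^{i/2}$. So the term $|u|^{2i}S^{(j)}(u)$ of $H_\nu-\E H_\nu$ has root mean square norm at most $CL^{-1/2}n^{(j+i-k+1)/2}$. The exponent of $n$ is at most $0$ if $j+2i=k$ and $i\ge1$, and at most $-1/2$ if $j+2i\le k-2$. Apply Markov's inequality.
\end{proof}

\paragraph{Step 1: A first sample.}
Choose $Y$ from Lemma \ref{cone} with $H_Y\equiv1+4T$. Let $\nu_1$ be uniform on $\pm Y_1,\dots,\pm Y_N$, for $N=Ln^{k-1}$ independent copies. By \eqref{nice}, Lemma \ref{sample} applies with $X=Y$. Thus $H_{\nu_1}\equiv1+4T+R+E_1$, where $R+E_1$ is small, $R$ has degree $k$, and $E_1$ has lower degree.

We claim that for fixed vectors $v_t$ of length at most $\sqrt n$,
\begin{equation}\label{slice}
\Pr\big(\|R(v_1,\dots,v_{k-2},\cdot,\cdot)\|>CL^{-1/2}\big)\le n^{-k}.
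\end{equation}
The matrix in question is $n^{(k-2)/2}(k!N)^{-1}\sum_i(F_i-\E F)$, where the $F_i$ are independent copies of
\begin{align*}
F&=n^{-(k-2)/2}\,\partial_{v_1}\cdots\partial_{v_{k-2}}\nabla_u^2\,e^{\ip Yu-|u|^2/2}\big|_{u=0}\\
&=\phi\,(YY^\top-I)+n^{-1/2}\sum_t\phi_t\,(Yv_t^\top+v_tY^\top)+n^{-1}\sum_{s\ne t}\phi_{st}\,v_sv_t^\top.
\end{align*}
Here $\phi,\phi_t,\phi_{st}$ are fixed polynomials in the quantities $\ip Y{v_t}/\sqrt n$ and $\ip{v_s}{v_t}/n$. By \eqref{nice}, $\|\ip FB\|_{L^p}\le C_p\|B\|_F$.

By symmetrization it suffices to bound $\|\sum s_i\tilde F_i\|$ by $C\sqrt{nN}$, where the $s_i$ are random signs and the $\tilde F_i$ are differences of independent copies of $F$. With probability $1-o(n^{-k})$, all $\|\tilde F_i\|_F^2\le n^{5/2}$. Apply the matrix Chernoff bound \cite{Tr} to the outer products of the truncated, vectorized $\tilde F_i$. Since $N\ge n^3$, it shows that $\sum_i\ip{\tilde F_i}B^2\le CN\|B\|_F^2$ for all $B$, except with further probability at most $n^22^{-\sqrt n}$. On this event, Hoeffding's inequality and a net of pairs of unit vectors give the required bound with probability $1-e^{-n}$. This proves \eqref{slice}.

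\paragraph{Step 2: Cancelling $R$.}
Choose $\Omega$ from Lemma \ref{design} with $r=k-2$ and $\ell=(k-2)n$, independently of $R$. Write its points as $z=(z_1,\dots,z_{k-2})$, with $z_t\in\{\pm1\}^n$. Let $\theta=\theta(k)$ be a small constant and put $\tilde R=-m^k\theta^{1-k}R$. Fix $\alpha\in\{1,\dots,m\}^k$. Let $\Pi_t$ be the projection onto block $\alpha_t$, let $\tilde R_\alpha$ be $\tilde R$ with $\Pi_t$ applied in mode $t$, and define the matrix $A(z)$ by
\[ A(z)g=\tilde R_\alpha(z_1,\dots,z_{k-2},g,\cdot). \]
For large $L$ we have $\fl{\tilde R}\le1$. By \eqref{slice} and a union bound, also $\|A(z)\|\le\theta$ for all $z\in\Omega$. We will construct a rule $\nu_\alpha$ with at most $CLn^{k-1}$ nodes such that
\begin{equation}\label{goal}
H_{\nu_\alpha}-1-\theta^{k-1}\tilde R_\alpha(u)\quad\text{is small and block-even.}
\end{equation}

\emph{The compensating noise.} Put
\[ \Psi(z;u)=\exp\Big(\theta\sum_{t\le k-2}\ip{\Pi_tz_t}u+\theta\,u^\top A(z)u\Big). \]
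In the cube average, an odd power of $A$ must be accompanied by an odd power of each $\ip{\Pi_tz_t}u$, and an even power by even powers. Therefore
\[ \overline\Psi\equiv\Psi_0+\theta^{k-1}\tilde R_\alpha(u), \]
with $\Psi_0$ block-even. By Lemma \ref{network}, the homogeneous parts of $\log\overline\Psi$, and hence those of $\log\Psi_0$, have unfolding norm at most $C\theta^2$. For small $\theta$, Lemma \ref{cone} gives $Y'$ with
\[ M_{Y'}\equiv\exp\big(\tfrac12(1-\theta^2)|u|^2-\tfrac12\theta^2|\Pi_{k-1}u|^2\big)/\Psi_0. \]

\emph{The rule.} Let $\varrho>0$ be a random radius such that the law of $\varrho^2$ is the $k$-point Gauss rule for $\chi_n^2$. The Laguerre recurrence gives $\varrho\le C\sqrt n$. Repeat every $z\in\Omega$ equally often to obtain $J$ batches, where $Ln^{k-2}\le J\le CLn^{k-2}$. Independently for each batch, draw the columns $e_1,\dots,e_n$ of a Haar matrix in $SO(n)$, and independent copies $W_1,\dots,W_n$ of
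\[ W=Y'+(\theta^2I-A(z)A(z)^\top)^{1/2}Z, \]
with $Y'$ and $Z$ independent. The batch is the law of
\begin{equation}\label{node}
\sum_{t=1}^ks_tx_t+\Gamma W_i,\qquad
x_t=\theta\Pi_tz_t\ \ (t\le k-2),\quad x_{k-1}=\theta\Pi_{k-1}g,\quad x_k=A(z)g,
\end{equation}
where $g=\varrho e_i$. Here $i$ is uniform in $\{1,\dots,n\}$, the signs $s_t$ are uniform subject to $s_1\cdots s_k=1$, and $\Gamma$ multiplies each block by a uniform sign. These choices and $\varrho$ are independent. Each batch is symmetric and has at most $Cn$ nodes. Let $\nu_\alpha$ be the average of the batches.

\emph{The error is block-even.} The average of $\exp\ip{\sum s_tx_t}u$ over the signs is
\[ \prod_t\cosh\ip{x_t}u+\prod_t\sinh\ip{x_t}u. \]
The first product is block-even, and the second is $\equiv\prod_t\ip{x_t}u$. The average over $\Gamma$ contributes a block-even factor with constant term one. In each batch $gg^\top$ averages exactly to $I$, and $\Omega$ is exact to degree $2k-4$. Hence $\prod_t\ip{x_t}u$ averages exactly to $\theta^{k-1}\tilde R_\alpha(u)$. The series in \eqref{goal} is therefore block-even for every outcome.

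\emph{The mean error is small.} Let $\E'$ denote expectation over the batches, given $R$ and $\Omega$. Under $\E'$, the vector $g$ has standard Gaussian moments up to order $k$. The matrix $\Gamma$ does not change those moments of $W$, since $M_{Y'}$ is block-even and $AA^\top$ is supported in one block. Using $s_{k-1}s_k=s_1\cdots s_{k-2}$, we find that $\E'H_{\nu_\alpha}$ is the average of
\[ \Psi(s_1z_1,\dots,s_{k-2}z_{k-2};u)/\Psi_0 \]
over the signs and over $z\in\Omega$. With the cube in place of $\Omega$, this would be $\equiv1+\theta^{k-1}\tilde R_\alpha$.

Terms of $\Psi$ of degree at most $k$ in $u$ with at most one factor $A$ have degree at most $2k-4$ in $z$, so $\Omega$ averages them exactly. A term of degree $j$ in $u$ with $i\ge2$ factors $A$ has Frobenius norm at most $Cn^{j/2-i}\|A\|_F^i$. By hypercontractivity, $\overline{\|A\|_F^{2i}}\le C\|\tilde R\|_F^{2i}\le C(n/L)^i$. Lemma \ref{design} bounds the root mean square error in this term by
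\[ CL^{-1}n^{(j-i-k+2)/2}\le CL^{-1}n^{(j-k)/2}. \]
The part of degree $j'$ of $1/\Psi_0$ has Frobenius norm at most $Cn^{j'/2}$. The resulting error in total degree $j''$ is thus at most $CL^{-1}n^{(j''-k)/2}$, and it vanishes in odd degrees. So it is small.

\emph{The sampling error is small.} We check the hypotheses of Lemma \ref{sample}, with $X$ distributed as $\E'\nu_\alpha$. In \eqref{node}, the sum of the first $k-2$ terms has length at most $C\sqrt n$, and it has bounded directional fourth moments by four-wise independence. Given $z$ and the signs, the remaining terms satisfy the first two bounds of \eqref{nice}. This proves the second inequality in \eqref{hyp}.

For a function $f$ on the sphere,
\[ |\operatorname{Cov}(f(e_1),f(e_2))|\le\operatorname{Var}f(e_1)/(n-1). \]
Indeed, averaging over the orthogonal great sphere annihilates odd spherical harmonics, and its eigenvalue in degree $2l$ has modulus $\prod_{i=1}^l(2i-1)/(n+2i-3)$ \cite{Gr}. Consequently, the variance of an average over one batch is at most twice what it would be for $n$ independent pairs $(e_i,W_i)$. This gives the first inequality in \eqref{hyp}.

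It remains to bound the fourth moments. Let $F(e_i,W_i)$ be the $k$th tensor power of \eqref{node}, averaged over $\varrho,s,\Gamma$, and let $F_0(e_i)$ be its mean over $W_i$. Given the basis, the tensors $F-F_0$ are independent and centered, so their sum has $L^4$ norm at most $Cn^{(k+1)/2}$. The sum $\sum_i(F_0(e_i)-\E'F_0)$ has $L^2$ norm at most $Cn^{(k+1)/2}$ by the covariance bound. Since $F_0$ is $Cn^{k/2}$-Lipschitz, the norm of this sum is $Cn^{(k+1)/2}$-Lipschitz on $SO(n)$, and concentration gives the same bound in $L^4$. Summing over the batches,
\[ \sum_i\E'\|S_i\|_F^4\le J\,\frac{Cn^{2k+2}}{(Jn)^4}\le\frac{Cn^{4-k}}{L^3}. \]
Lemma \ref{sample} applies, and \eqref{goal} follows.

Averaging over $\alpha$ gives a rule $\nu_2$ with $H_{\nu_2}\equiv1-R+R'+E_2$. Here $R'+E_2$ is small and block-even, $R'$ has degree $k$, and $E_2$ has lower degree.

\paragraph{Step 3: The lower degrees.}
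Let $E=-E_1-E_2$. Applying $\operatorname{artanh}$ to each coordinate, write
\[ E(\operatorname{artanh}u)\equiv\sum_{j=2}^{k-2}B_j(u)-D(u), \]
with $B_j$ of degree $j$ and $D$ of degree $k$. Under this substitution each monomial produces, and is produced by, a bounded number of monomials, all in the same variables. Hence $B_j$ and $D$ have Frobenius norm at most $Cn^{-1/2}$, and each monomial of $D$ has at most $k-2$ variables.

Take a new design $\Omega'\subset\{\pm1\}^{(k-2)n}$ with $r=k-1$, and set
\[ q(z)=\sum_jB_j(z_1,\dots,z_j),\qquad
\Phi_z(u)=\prod_{t,i}\frac{e^{z_{ti}u_i}}{\cosh u_i}=\prod_{t,i}(1+z_{ti}\tanh u_i). \]
Each $\Phi_z$ is elementary. By hypercontractivity and a union bound, $|q|<1$ on $\Omega'$ with probability tending to one. Let $G_3$ be the average of $(1+q(z))\Phi_z$ over $\Omega'$. Since $\Omega'$ is exact to degree $2k-2$, this is a mixture, and
\[ G_3\equiv1+\sum_jB_j(\tanh u)\equiv1+E+D. \]

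We have shown that $H_{\nu_1}+H_{\nu_2}+G_3\equiv3+4T+R'+D$. Take $G$ to be one third of the left side, and $T'=-R'-D$. Every monomial of $T'$ meets at most $k-2$ blocks, and $\fl{T'}\le C(L^{-1/2}+n^{-1/2})\le\eta$ for large $L$ and $n$. \qed

\section{Proof of Theorem \ref{collapse}}\label{app:collapse}

By Carath\'eodory's theorem we may assume $N_0\le\binom{d+k}k$. We use the following observation twice. A univariate series with constant term one that is close enough to $e^{v^2/2}$ up to degree $k$ is the series $M$ of a probability measure on the $k+1$ Gauss--Hermite nodes, because the weights depend continuously on the moments. For small $\beta$ this proves the theorem in bounded dimension, so let $d$ be large.

A \emph{particle} consists of a weight $w_i>0$ and a functional $\Lambda_i$ whose series $M$ is a product of univariate factors with constant term one. Initially the particles are the terms of $e^{|u|^2/2}G$. For $j=1,\dots,d$ in turn, we replace all the factors in $u_j$ by those of point masses, keeping $\sum w_i\Lambda_i$ fixed. We may \emph{split} a particle into copies that share its weight. A function on the particles is then extended by giving the copies the same value.

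\paragraph{Leverage.}
We split particles to keep their leverage small, a device familiar from \cite{BLM}. For a space $U$ of functions on the particles, let $P$ be the orthogonal projection onto $\{(w_if(i))_i:f\in U\}$. The \emph{leverage} of $i$ is
\[ P_{ii}=\sup_{0\ne f\in U}\frac{w_i^2f(i)^2}{\sum_lw_l^2f(l)^2}. \]
The leverages sum to $\dim U$. Enlarging $U$ or splitting another particle cannot decrease the leverage of $i$. If $i$ is halved, each half retains at least a quarter of its leverage.

We maintain two spaces $U,U'$, initially zero, with projections $P,P'$. To \emph{refresh} with functionals $\Lambda_i^0$, add the functions $i\mapsto\Lambda_i^0(p)$ to $U$ for $\deg p\le k-1$, and to $U'$ for $\deg p\le k-2$. Then repeatedly halve any particle violating
\begin{equation}\label{lev}
P_{ii}\le\beta,\qquad P'_{ii}\le1/d.
\end{equation}
There will be $16k$ refreshes per coordinate. Between consecutive ones, the factors change in at most two coordinates, and monomials avoiding these coordinates give no new functions. Each refresh after the first therefore adds at most $Cd^{k-2}$ to $\dim U$ and $Cd^{k-3}$ to $\dim U'$. Throughout the process, $\dim U\le Cd^{k-1}$ and $\dim U'\le Cd^{k-2}$.

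Call a particle \emph{marked} if it was produced by halving. It has leverage at least $\beta/4$ for $U$, or at least $1/(4d)$ for $U'$, until it is split again. At all times, then, the number of marked particles is at most
\begin{equation}\label{marked}
4\dim U/\beta+4d\dim U'\le Cd^{k-1}.
\end{equation}
In particular, every refresh terminates.

\paragraph{Shrinking one coordinate.}
Fix $j$ and write $v=u_j$. Put $\chi(v)=1+(e^{v^2/2}-1)/d$ and $\lambda=d^{-1/(8k)}$. We keep the factor of particle $i$ in the form
\begin{equation}\label{form}
\chi(v)\exp\big(c_iv+\psi_i(sv)\big),\qquad
\psi_i(v)=\frac{v^2}2+\sum_{a=2}^kb_{ia}v^a,\quad|b_{ia}|\le2\beta.
\end{equation}
This holds initially with $s=1$. We show how to replace $s$ by $\lambda s$.

Let $\Lambda_i^0$ be $\Lambda_i$ with this factor replaced by $\phi_i(v)=\chi(v)\exp(c_iv+\lambda^2s^2v^2/2)$, and refresh with the $\Lambda_i^0$. Put $Q=I-P$. We seek independent centered variables $\xi_l$ such that $t=Q\xi$ satisfies
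\[ M_{t_i}(v)\equiv\exp\big(\psi_i(v)-\lambda^2v^2/2\big). \]
The cumulants obey $\kappa_a(t_i)=\sum_lQ_{il}^a\kappa_a(\xi_l)$. For $2\le a\le k$, \eqref{lev} shows that the matrix $(Q_{il}^a)$ differs from $I$ by at most $(k+1)\beta$ in the maximum row sum norm. The equations therefore have a solution within $C(\beta+\lambda^2)$ of the standard Gaussian cumulants. For small $\beta$, Lemma \ref{cone} with $n=1$ supplies the $\xi_l$.

For $2\le a\le k$ let $e_a=P'(t^a-\E t^a)$, with powers taken entrywise. Replace the factor \eqref{form}, which is $\equiv\phi_i(v)M_{t_i}(sv)$, by
\begin{equation}\label{new}
\phi_i(v)\Big(e^{st_iv}-\sum_{a=2}^ke_{ai}\frac{(sv)^a}{a!}\Big).
\end{equation}
For $\deg p\le k$, the change in $\sum w_i\Lambda_i(p)$ is
\[ s\sum_iw_it_i\Lambda_i^0(\partial_jp)
+\sum_{a=2}^k\frac{s^a}{a!}\sum_iw_i(t_i^a-\E t_i^a-e_{ai})\Lambda_i^0(\partial_j^ap). \]
It vanishes by the definitions of $P$ and $P'$.

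To recover the form \eqref{form}, we bound $t$ and $e_a$. The count at the end of the proof shows that there are never more than $Cd^k$ particles. By hypercontractivity, $\max_l|t_l|$ and $\max_l|\nabla\xi_l|$ have $L^p$ norm at most $C_{p,\gamma}d^\gamma$ for every $\gamma>0$, where gradients are taken in the underlying Gaussians. Since $\sum_l(P'_{il})^2\le1/d$ and $\|Q\|\le1$,
\[ |\nabla e_{ai}|\le a\,d^{-1/2}\max_l|t_l|^{a-1}\max_l|\nabla\xi_l|. \]
Hence $\|e_{ai}\|_{L^p}\le C_pd^{-1/3}$. With probability at least $1/2$, all $|t_i|\le d^{1/(16k)}$ and all $|e_{ai}|\le d^{-1/4}$. Fix such an outcome. Then \eqref{new} has the form \eqref{form}, with center $c_i+st_i$, scale $\lambda s$, and
\[ \psi_i^{\rm new}(v)\equiv\frac{v^2}2+\log\Big(1-e^{-t_iv/\lambda}\sum_{a=2}^ke_{ai}\frac{(v/\lambda)^a}{a!}\Big). \]
The new coefficients are at most $C\lambda^{-k}d^{1/16}d^{-1/4}=Cd^{-1/16}\le2\beta$, as required.

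\paragraph{Finishing the coordinate.}
After $16k$ steps we have $s=d^{-2}$, so that
\[ \chi(v)e^{\psi_i(sv)}\equiv1+(\zeta_i(v)-1)/d, \]
where $\zeta_i=1+O(v^2)$ has coefficients within $Cd^{-3}$ of those of $e^{v^2/2}$. Thus $\zeta_i$ is the series $M$ of a probability measure on $k+1$ points.

Let $N$ be the current number of particles, and consider the factors
\[ e^{c_iv}\big(1+\pi_i(\zeta_i(v)-1)\big),\qquad\pi\in[0,1]^N. \]
At present every $\pi_i=1/d$. Changing $\pi$ affects only the monomials divisible by $x_j^2$. Preserving $\sum w_i\Lambda_i$ and $\sum\pi_i=N/d$ therefore imposes at most $Cd^{k-2}$ linear equations. At a vertex of the resulting polytope, at most $Cd^{k-2}$ coordinates are fractional and at most $N/d$ equal one. A particle with $\pi_i=0$ is now a point mass in coordinate $j$. Split each of the others into at most $k+2$ unmarked particles, and assign to these the point masses that make up its factor.

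Let $N_j$ be the number of unmarked particles after coordinate $j$. By \eqref{marked},
\[ N_j\le\Big(1+\frac{k+2}d\Big)N_{j-1}+Cd^{k-2}. \]
So there are at most $C(N_0+d^{k-1})$ particles at every stage. After $d$ coordinates, all of them are point masses. \qed

\section{Proof of Proposition \ref{algorithm}}\label{app:alg}

The recursion in Theorem \ref{mixture} has polynomial size. Each random step succeeds with probability bounded below, and is repeated until it does. Success can be tested, since an operator norm bound is a test of semidefiniteness. The designs are explicit, and all Carath\'eodory reductions use Gaussian elimination. Three steps need finite implementations. Below, $\tau=(2d)^{-C}$ for a sufficiently large $C$.

First, the cumulants in Lemma \ref{cone} are explicit contractions, and $O(\log(1/\tau))$ iterations solve the fixed point equation to accuracy $\tau$. When the Gaussian samples are polynomially bounded, this changes the estimates in Appendices \ref{app:step} and \ref{app:collapse} by a negligible amount. The exact identities are unaffected. In Appendix \ref{app:step}, the errors are computed from the actual samples, and \eqref{goal} is block-even for arbitrary $W_i$. In Appendix \ref{app:collapse}, we use the prescribed moments in place of $\E t_i^a$, and the cancellation holds for arbitrary $\xi$.

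Second, we need an exact finite rule for the moments in Lemma \ref{cone}, in step 1 of the algorithm and at the base of the recursion. By decreasing $\delta$ and $\delta_2$, we may assume that the cumulant perturbations have norm at most $\delta_1/2$. Let $\Lambda$ be the target functional, and let $\omega$ be uniform on $\{\alpha\in\mathbb Z_{\ge0}^n:\sum\alpha_i\le k\}$. This set is unisolvent in degree $k$, and its Lagrange polynomials have coefficients polynomially bounded in $n$. After a small translation, Lemma \ref{cone} applies to $(\Lambda-\tau\omega)/(1-\tau)$. Solving to accuracy $\tau^3$ and taking polynomially many samples approximates those moments within $\tau^2$. Mix the sample with $\tau\omega$, and correct the error exactly by changing the weights of $\omega$, which remain positive. Then apply Carath\'eodory's theorem.

Third, in Lemma \ref{thin}, the ellipsoid method finds a feasible point within $\tau$ of the projection $y$. Atoms that $y$ would delete retain at most a fraction $\tau$ of their weight. Apply Carath\'eodory's theorem to all atoms retaining at most this fraction, preserving $\sum a_iv_iv_i^\top$ and the moments below order $k$. This leaves at most $Cd^{k-1}$ of them and changes the $k$th moment by at most $2\tau\rho d^{k/2}$. Since $N$ is a large multiple of $d^{k-1}$, each round still deletes a fixed fraction of the atoms. The final error $R$ is computed from the resulting rule and is then cancelled exactly. \qed

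\end{document}
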